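# An order barrier for long-time stochastic collocation in neural fields on a ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether error bounds for spatial-projection, stochastic-collocation schemes can hold uniformly in time for a nonlinear neural field that stores a random cue in the position of a bump. We take a ring, an even entire convolution kernel and a logistic firing rate. The data are analytic, depend on finitely many uniform random variables, act for a finite time, and lead to translates of a stable bump $U$. With exact integrals, the Fourier–Galerkin scheme converges exponentially, uniformly in time. We prove that quadrature with fixed nodes destroys this property. If $U$ satisfies a non-resonance condition and its position is random, every convergent sequence of $N$-point rules that are exact on constants has time-uniform root-mean-square error at least $c/N$, and at least $c/\log N$ if the rules have only algebraic accuracy. If every position occurs, the maximal error is at least $(\pi\|U'\|-o(1))/N$, and the trapezoidal rule attains this constant. Non-resonance holds for almost every even trigonometric polynomial kernel of any given degree.

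## 1. Introduction

A cortical circuit can retain the location of a brief stimulus long after the stimulus has gone. A standard model for this is a neural field on a ring, in which the location is encoded by the position of a stationary bump [1, 7]. When the stimulus is random, so is the stored position, and one would like to compute the field with an accuracy that does not deteriorate with the length of the delay.

Building on [2, 3, 5], Avitabile, Cavallini, Dubinkina and Lord [4] combined a spatial projector $P_n$ with stochastic collocation of degrees $q=(q_1,\dots,q_m)$. For linear fields with analytic data and bounded parameters, they proved on $[0,T]$ a bound of the form
$$
\|u-u_{n,q}\|\le e^{KT}\|u-P_nu\|+C\sum_{i=1}^m e^{-r_iq_i}.\tag{1.1}
$$
Under a contractivity hypothesis their rates $r_i$ are independent of $T$. For nonlinear fields they argue that fast convergence over long times should be expected only if the parameter range avoids bifurcations and the spectrum stays in the left half-plane [4, sections 5.3.1 and 6]. Their analysis treats the spatial integrals as exact.

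A bump on a ring, the setting of their opening example, lies on the boundary of this picture once the forcing is switched off. It is stable and undergoes no bifurcation, but translation invariance gives it a zero eigenvalue. In this paper we determine how far (1.1) can be made uniform in time in that case. The model is
$$
\partial_tu=-u+\frac1{2\pi}\int_0^{2\pi}w(x-x')f(u(x',t,y))\,dx'+g(x,t,y),\qquad u(x,0,y)=v(x,y),\tag{1.2}
$$
with $w$ even and entire, $f$ logistic, $v$ and $g$ analytic, and $g$ transient. Each realisation converges to a translate $U(\cdot-\vartheta(y))$ of a stable bump.

The zero eigenvalue alone does no harm. We show that the Fourier–Galerkin scheme with exact integrals converges exponentially in $n$ and $q$, with constants independent of time (Theorem 5.5).

Our main result is that this fails when the integral is replaced by a quadrature rule (Theorem 6.4). Take any convergent sequence of rules whose real weights sum to one. Let $N$ be the number of nodes, $\sigma$ the half-width of the strip in which $f(U)$ is analytic, and $\varepsilon$ the quadrature error defined in (4.4). If $U$ is non-resonant and $\vartheta$ covers the ring, then
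$$
\sup_{t,\,y}\|\text{error}\|\ \ge\ \frac{\pi\sigma\|U'\|-o(1)}{\log(1/\varepsilon)}\ \ge\ \frac{\pi\|U'\|-o(1)}{N},\tag{1.3}
$$
for every continuous reconstruction of the field from its nodal values. Bounds of the same order hold in mean square. Thus spectral accuracy on bounded intervals gives at best first order for all times, and algebraic accuracy gives at best logarithmic convergence.

The trapezoidal rule attains (1.3), including the constant. For this rule and large $N$, the time-uniform stochastic collocation error decays no faster than $(\max_i q_i)^{-1/2}$ (Theorem 6.6). The loss of spatial accuracy sets in at times of order $\varepsilon^{-1+o(1)}$ (Proposition 6.7).

It is well known that broken symmetry makes bumps drift towards preferred positions [7, 11], as with the Peierls–Nabarro barrier in lattices. The closest work we know is by Ságodi, Martín-Sánchez, Sokół and Park [12]. They use persistence of invariant manifolds to bound the finite-time error by the drift speed, and they relate the long-time error to the spacing of the fixed points. Local and finite-horizon perturbation bounds are also given in [8].

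To our knowledge, no lower bound on this spacing was available for arbitrary nodes and weights. Such a bound does not follow from the number of unknowns. A network of $N$ units can have exponentially many stable states, and tuned threshold-linear networks can have a continuum of them [9].

Our proof reduces the dynamics to a scalar drift. The reduction is classical [6, 10], and the leading term comes from the usual projection on the adjoint null vector, as in [7]. We then show that the drift is bounded in almost the whole strip of half-width $\sigma$, while its maximum on the real line is at least $\varepsilon^{1+o(1)}$. Such a function cannot have closely spaced zeros everywhere. This step uses Blaschke products in a strip, a device familiar from lower bounds for quadrature [13].

Section 2 fixes notation, section 3 lists the hypotheses, and section 4 describes the schemes. Exact integrals are treated in section 5 and quadrature in section 6. Section 7 concludes, and two proofs are deferred to Appendix A.

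## 2. Notation

Let $D=\mathbb R/2\pi\mathbb Z$, let $\bar\mu$ be normalised Lebesgue measure on $D$, and let $\|\cdot\|$ be the norm of $L^2(D,\bar\mu)$. For a measure $\nu$ we set
$$
\hat\nu_j=\int e^{-\mathrm ijx}\,d\nu,\qquad (w*\nu)(x)=\int w(x-x')\,d\nu(x'),
$$
and we identify a function $z$ with $z\bar\mu$. Translations are written $S_\theta z=z(\cdot-\theta)$.

The space $\mathbb A_b$ consists of the $2\pi$-periodic functions that are continuous on $|\operatorname{Im}x|\le b$ and holomorphic inside, with the supremum norm $\|\cdot\|_b$. Its elements satisfy $|\hat z_j|\le\|z\|_be^{-b|j|}$. We call $z$ real if it is real on $\mathbb R$.

The parameter $y$ has the uniform density $\rho$ on $\Gamma=[-1,1]^m$. Errors are measured by
$$
\mathcal E_2(z)=\sup_{t\ge0}\Big(\int_\Gamma\|z(t,y)\|^2\rho\,dy\Big)^{1/2},\qquad
\mathcal E_\infty(z)=\sup_{t\ge0,\ y\in\Gamma}\|z(t,y)\|.
$$
Lower bounds for these also hold with the norm of $C(D)$ in place of $\|\cdot\|$.

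Positive constants $C,c$ may depend on the model, the data, the bound $M$ of section 4.3, and fixed auxiliary exponents. They do not depend on $t$, $y$, $q$ or the level of spatial discretisation.

## 3. Hypotheses and results for bumps with random data

**Hypothesis 3.1 (Kernel and firing rate).** The kernel $w$ is $2\pi$-periodic, real, even and entire, and $f(u)=1/(1+e^{h-u})$ for some $h\in\mathbb R$.

Other gains and amplitudes reduce to this one by scaling. Trigonometric polynomials and periodised Gaussian Mexican hats are admissible kernels. We write $\mathcal N(z)=-z+w*f(z)$.

**Hypothesis 3.2 (Stable bump).** There is a real even $U\in C(D)$, of least period $2\pi$, with $\mathcal N(U)=0$. The operator $Lz=-z+w*(f'(U)z)$ on $C(D)$ has $0$ as an algebraically simple eigenvalue, and the rest of its spectrum lies in the open left half-plane.

The function $U=w*f(U)$ is entire. Its translates $U_\theta=S_\theta U$ satisfy
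$$
c\operatorname{dist}_D(\theta,\theta')\le\|U_\theta-U_{\theta'}\|\le\|U'\|\operatorname{dist}_D(\theta,\theta').\tag{3.1}
$$

**Hypothesis 3.3 (Analytic transient data).** For some $s_0>0$, the maps $y\mapsto v(y)\in\mathbb A_{s_0}$ and $y\mapsto g(\cdot,y)\in BC([0,\infty),\mathbb A_{s_0})$ are holomorphic in a complex neighbourhood of $\Gamma$ and real on $\Gamma$. There is $T_0$ such that $g=0$ for $t\ge T_0$. For every $y\in\Gamma$, the solution of (1.2) converges in $C(D)$ to a translate $U_{\vartheta(y)}$ as $t\to\infty$.

**Example 3.4 (Cosine kernel).** Let $U=h+B\cos x$ with $B>0$. Then $\int f(U)\,d\bar\mu=1/2$, so $U$ is stationary for $w=2h+k\cos x$ with $k=B/\int f(U)\cos x\,d\bar\mu>0$. Since $f'(U)$ is even and $\pi$-periodic, the spectrum of $L$ consists of $-1$ and the eigenvalues
$$
-1+2h\int f'(U)\,d\bar\mu,\qquad -1+k\int f'(U)\cos^2x\,d\bar\mu,\qquad -1+k\int f'(U)\sin^2x\,d\bar\mu .
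$$
The third is $0$, because $LU'=0$. The second is smaller, because $f'(U)$ decreases with $|\cos x|$. The first is negative for large $B$, and then Hypothesis 3.2 holds.

For any stable bump, $m=1$, $v(y)=U_{\pi y}$ and $g=0$ satisfy Hypothesis 3.3 with $\vartheta(\Gamma)=D$. This is a uniformly distributed cue, and the exact solution does not depend on time.

By Picard's theorem the entire function $1+e^{U-h}$ has zeros, and none is real. We define
$$
\sigma=\min\{|\operatorname{Im}x|:1+e^{U(x)-h}=0\},\qquad \Phi(u)=\log(1+e^{u-h}),\qquad c_j=\widehat{\Phi(U)}_j=c_{-j}.
$$
Here $\Phi'=f$. The function $\Phi(U)'$ is the logarithmic derivative of $1+e^{U-h}$, so it has a pole at each zero. Hence
$$
\limsup_{j\to\infty}|c_j|^{1/j}=e^{-\sigma}.\tag{3.2}
$$

**Definition 3.5 (Non-resonance).** The profile $U$ is *non-resonant* if $c_j\ne0$ for all $j\ge1$ and the upper limit in (3.2) is a limit.

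**Proposition 3.6 (Non-resonance is generic).** Fix $h$ and $d\ge1$. For Lebesgue-almost every real even trigonometric polynomial $w$ of degree at most $d$, every real even stationary state of least period $2\pi$ is non-resonant. Hypothesis 3.2 holds on a nonempty open set of such polynomials.

*Proof.* See Appendix A. ∎

## 4. Spatial-projection stochastic-collocation schemes

### 4.1. Spatial projection

Let $P_n$ be truncation of the Fourier series at degree $n$. The Fourier–Galerkin scheme with exact integrals is
$$
u_n'=-u_n+(P_nw)*f(u_n)+P_ng,\qquad u_n(0)=P_nv.\tag{4.1}
$$

### 4.2. Stochastic collocation

Let $\mathcal P_q$ be the polynomials of degree at most $q_i$ in $y_i$. Let $I_q$ be interpolation in $\mathcal P_q$ at the tensor Gauss–Legendre nodes $y_k$, whose weights $\varpi_k>0$ sum to one. We set $u_{n,q}=I_qu_n$. For $p\in\mathcal P_q$ with coefficients in a Hilbert space, exactness of the Gauss rule gives
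$$
\int_\Gamma\|p\|^2\rho\,dy=\sum_k\varpi_k\|p(y_k)\|^2.\tag{4.2}
$$
In particular $\mathcal E_2(I_qz)\le\mathcal E_\infty(z)$.

### 4.3. Discrete scheme

A *rule* is a measure $\mu=\sum_{i=1}^N\omega_i\delta_{x_i}$ on $D$ with real weights summing to one. It defines the system
$$
\mathsf u_i'=-\mathsf u_i+\sum_{l=1}^N\omega_lw(x_i-x_l)f(\mathsf u_l)+g(x_i,t,y),\qquad \mathsf u_i(0)=v(x_i,y).
$$
The approximations are $u_\mu=R(\mathsf u_1,\dots,\mathsf u_N)$ and $u_{\mu,q}=I_qu_\mu$, where the *reconstruction* $R\colon\mathbb R^N\to L^2(D)$ is any continuous map. Every spatial collocation scheme whose quadrature uses the collocation nodes has this form, whatever its interpolatory projector.

The $\mathsf u_i$ are the nodal values of the Nyström interpolant $\tilde u$, which solves
$$
\tilde u'=\mathcal N(\tilde u)+E_\mu(\tilde u)+g,\qquad\tilde u(0)=v,\qquad E_\mu(z)=w*\big(f(z)(\mu-\bar\mu)\big).\tag{4.3}
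$$

We fix a sequence of rules that is *convergent*, meaning that $\int\psi\,d\mu\to\int\psi\,d\bar\mu$ for all $\psi\in C(D)$. We omit its index, and $o(1)$ refers to this sequence. By uniform boundedness, $\sum_i|\omega_i|\le M$ for some $M\ge1$.

### 4.4. Considerations on quadrature errors

We set
$$
\varepsilon=\max_{j\ge1}|\hat\mu_j|e^{-\sigma j},\qquad
\lambda=\frac1\sigma\log\frac1\varepsilon,\qquad
\Delta_b=\sum_{j\ne0}|\hat\mu_j|e^{-b|j|}.\tag{4.4}
$$
Expanding $\psi\in\mathbb A_b$ in a Fourier series gives $|\int\psi\,d(\mu-\bar\mu)|\le\Delta_b\|\psi\|_b$. Convergence implies $\lambda\to\infty$. The trapezoidal rule, with $x_i=2\pi i/N$ and $\omega_i=1/N$, has $\lambda=N$, so $\lambda$ is an effective number of nodes.

**Lemma 4.1 (Effective number of nodes).**

1. It holds that $\lambda\le N+\sigma^{-1}\log N$.
2. If $0<a<b\le\sigma$, then $\Delta_b\le Ce^{-a\lambda}$.
3. If $U$ is non-resonant, then
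$$
\max_{j\ge1}|c_j\hat\mu_j|\ge e^{-(\sigma+o(1))\lambda}.\tag{4.5}
$$
For any $U$, (4.5) holds along a subsequence of the trapezoidal rules.

*Proof.* The matrix $(\hat\mu_{j-l})_{j,l=0}^N$ has unit diagonal and rank at most $N$. It is therefore not strictly diagonally dominant, so $|\hat\mu_j|\ge1/N$ for some $1\le j\le N$. This proves part 1.

Part 2 follows from $|\hat\mu_j|\le\min(M,e^{\sigma(|j|-\lambda)})\le Me^{a(|j|-\lambda)}$.

For part 3, let $j$ attain the maximum in (4.4). Then $e^{-\sigma\lambda}\le Me^{-\sigma j}$, so $j\le\lambda+C$. For any $b>\sigma$, non-resonance gives $|c_j|\ge ce^{-bj}$. Hence $|c_j\hat\mu_j|\ge c\,\varepsilon e^{-(b-\sigma)j}\ge ce^{-b\lambda}$. The last claim follows from (3.2) and $\hat\mu_N=1$. ∎

## 5. Error analysis with exact integrals

Hypotheses 3.1–3.3 are assumed throughout this section and the next.

### 5.1. Dynamics near the circle of bumps

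For $y\in\Gamma$, variation of constants and the bound $0<f<1$ show that $u$, $u_n$ and $\tilde u$ are bounded in $\mathbb A_{s_0/2}$, uniformly in $t$, $y$ and the discretisation. They are real. By Cauchy's estimate we can fix $0<s<\min(s_0,\sigma)/4$ such that their imaginary parts, and that of $U$, have modulus at most $1$ on $|\operatorname{Im}x|\le s$. On the open convex set
$$
\mathcal O=\{z\in\mathbb A_s:\ \sup|\operatorname{Im}z|<2\},
$$
the map $z\mapsto f(z)\in\mathbb A_s$ is holomorphic and bounded, with bounded derivatives.

Put
$$
e_\theta=\partial_\theta U_\theta,\quad L_\theta=D\mathcal N(U_\theta),\quad \kappa=\int f'(U)U'^2\,d\bar\mu>0,\quad \ell_\theta(z)=\frac1\kappa\int f'(U_\theta)e_\theta z\,d\bar\mu .
$$
Differentiating $\mathcal N(U_\theta)=0$ gives $w*(f'(U_\theta)e_\theta)=e_\theta$. Since $w$ is even,
$$
\ell_\theta(w*\nu)=\frac1\kappa\int e_\theta\,d\nu,\qquad L_\theta e_\theta=0,\qquad\ell_\theta L_\theta=0,\qquad\ell_\theta(e_\theta)=1.\tag{5.1}
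$$

The operator $L+\mathrm{id}$ maps $C(D)$ boundedly into every $\mathbb A_b$. It is therefore compact on each $\mathbb A_b$, with the same nonzero eigenvalues and multiplicities as on $C(D)$. So there is $\gamma>0$ such that, for real $\theta$, the operator $A_\theta=L_\theta-e_\theta\ell_\theta$ has spectrum in $\operatorname{Re}\zeta<-3\gamma$.

Choose $0<r_0\le s/2$ so small that this remains true, and $\sup|\operatorname{Im}U_\theta|\le3/2$, for $|\operatorname{Im}\theta|\le2r_0$. The identities (5.1) persist there by analytic continuation. The Dunford integral gives $\|e^{tA_\theta}\|+\|\partial_\theta e^{tA_\theta}\|\le Ce^{-2\gamma t}$ on $\mathbb A_s$. Hence the norms $|z|_\theta=\sup_{t\ge0}e^{2\gamma t}\|e^{tA_\theta}z\|_s$ satisfy
$$
\|z\|_s\le|z|_\theta\le C\|z\|_s,\qquad |e^{tA_\theta}z|_\theta\le e^{-2\gamma t}|z|_\theta,\qquad\big||z|_\theta-|z|_{\theta'}\big|\le C|\theta-\theta'|\,\|z\|_s.\tag{5.2}
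$$

**Definition 5.1.** A *$\delta$-perturbation* is a triple $(E,\mathcal U,V)$ of holomorphic maps, real for real arguments, with the following properties. The map $E\colon\mathcal O\to\mathbb A_s$ is bounded by $\delta$. The maps $\mathcal U$ and $V$ are $2\pi$-periodic on $|\operatorname{Im}\theta|<2r_0$, take values in $\mathcal O$ and $\mathbb C$, and satisfy
$$
\|\mathcal U(\theta)-U_\theta\|_s\le\delta,\qquad(\mathcal N+E)(\mathcal U(\theta))=V(\theta)e_\theta .
$$

Applying $\ell_\theta$ and Cauchy's estimate gives $|V|+|V'|+\|\mathcal U'-e_\theta\|_s\le C\delta$ for $|\operatorname{Im}\theta|\le r_0$.

**Lemma 5.2 (Reduction to the phase).** There is $\delta_0>0$ with the following property. Let $(E,\mathcal U,V)$ be a $\delta$-perturbation with $\delta\le\delta_0$. Let $\bar u'=(\mathcal N+E)(\bar u)$, with $\|\bar u(t_0)-U_{\theta_0}\|_s\le\delta$ for some real $\theta_0$. Assume that $\bar u(t_0)$ is real or that $V\equiv0$.

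Then $\bar u$ exists in $\mathcal O$ for all $t\ge t_0$. There are locally Lipschitz functions $\theta(t)$, real if $\bar u$ is real, and $\beta(t)\ge0$, such that
$$
|\theta(t_0)-\theta_0|\le C\delta,\qquad\|\bar u-\mathcal U(\theta)\|_s\le\beta\le C\delta,
$$
$$
|\dot\theta-V(\theta)|+\dot\beta\le\tfrac12|V(\theta)|-\gamma\beta\qquad\text{for almost every }t.\tag{5.3}
$$

*Proof. Step 1: coordinates.* The function $\theta\mapsto\ell_\theta(\bar u(t_0)-\mathcal U(\theta))$ is $O(\delta)$ at $\theta_0$, and its derivative is $-1+O(\delta+|\theta-\theta_0|)$. It has a locally unique zero within $C\delta$ of $\theta_0$, which is real for real data.

Let $\eta\ge\delta$ be a small constant. The implicit function theorem continues the decomposition
$$
\bar u=\mathcal U(\theta)+z,\qquad\ell_\theta(z)=0,
$$
differentiably in $t$, as long as $\|z\|_s<\eta$ and $|\operatorname{Im}\theta|<r_0$. Put $\beta=|z|_\theta$.

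*Step 2: the differential inequality.* Taylor expansion at $\mathcal U(\theta)$ gives
$$
\mathcal U'(\theta)\dot\theta+\dot z=V(\theta)e_\theta+L_\theta z+O(\eta\beta).
$$
Differentiating $\ell_\theta(z)=0$ gives $\ell_\theta(\dot z)=O(\eta|\dot\theta|)$. Applying $\ell_\theta$ to the expansion, we obtain $(1+O(\eta))\dot\theta=V+O(\eta\beta)$. Since $L_\theta z=A_\theta z$, it follows that
$$
|\dot\theta-V|+\|\dot z-A_\theta z\|_s\le C\eta(|V|+\beta).
$$
By (5.2),
$$
\dot\beta\le-2\gamma\beta+C\|\dot z-A_\theta z\|_s+C|\dot\theta|\,\|z\|_s\le-2\gamma\beta+C\eta(|V|+\beta).
$$
We fix $\eta$ so small that these bounds imply (5.3).

*Step 3: continuation.* By (5.3), $\beta\le\max(\beta(t_0),\sup|V|/2\gamma)\le C\delta$. For real data $\theta$ stays real. If $V\equiv0$, integration of (5.3) gives $|\theta(t)-\theta(t_0)|\le\beta(t_0)$. For small $\delta_0$, the solution therefore never leaves the region of Step 1. ∎

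When $V\equiv0$, (5.3) also shows that $\theta$ has a limit $\theta_\infty$, and that
$$
|\theta(t)-\theta_\infty|\le\beta(t)\le C\delta e^{-\gamma(t-t_0)}.\tag{5.4}
$$

### 5.2. Analyticity of $u$ and $u_n$

**Theorem 5.3 (Time-uniform analyticity).** For all $t\ge0$ and all large $n$, the functions $u(t,\cdot)$ and $u_n(t,\cdot)$ extend holomorphically to one fixed complex neighbourhood of $\Gamma$, where they are bounded in $\mathbb A_s$ by $C$. The phase $\vartheta$ is real-analytic, and
$$
\|u(t,y)-U_{\vartheta(y)}\|_s\le Ce^{-\gamma t},\qquad t\ge0,\ y\in\Gamma.\tag{5.5}
$$

*Proof.* The kernel of $L$ is spanned by the odd function $U'$, so $L$ is invertible on the even functions in $\mathbb A_{2s}$. The implicit function theorem gives a real even $U^n=(P_nw)*f(U^n)$ with $\|U^n-U\|_{2s}\le Ce^{-cn}$. Its translates are stationary too. Thus, for $t\ge T_0$, equation (4.1) corresponds to the $Ce^{-cn}$-perturbation
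$$
E(z)=(P_nw-w)*f(z),\qquad\mathcal U(\theta)=S_\theta U^n,\qquad V\equiv0,
$$
and (1.2) corresponds to $(0,U_\theta,0)$.

Fix $y_0\in\Gamma$. By the three-lines theorem, $u(t,y_0)\to U_{\vartheta(y_0)}$ also in $\mathbb A_s$. Choose $t_0>T_0$ at which the distance is below $\delta_0/2$. By continuous dependence, for complex $y$ near $y_0$ and large $n$, both $u$ and $u_n$ stay in $\mathcal O$ up to $t_0$ and arrive within $\delta_0$ of $U_{\vartheta(y_0)}$. Lemma 5.2 bounds them for all later times. They are holomorphic in $y$ because the vector fields and data are.

A finite cover of $\Gamma$ gives the first claim, and (5.4) gives (5.5). By (5.4), the map $y\mapsto U_{\vartheta(y)}$ extends as a uniform limit of holomorphic functions. Since $\theta\mapsto U_\theta$ is an analytic embedding of $D$, the phase is analytic. ∎

From now on we identify $\vartheta$ with an analytic lift $\Gamma\to\mathbb R$ when convenient.

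### 5.3. Error estimate for the Galerkin scheme

**Lemma 5.4 (The transient).** Let $y\in\Gamma$ and let $\delta$ be small. Suppose that $\bar u$ takes values in $\mathcal O$, that $\|\bar u(0)-v(y)\|_s\le\delta$, and that $\|\bar u'-\mathcal N(\bar u)-g(\cdot,y)\|_s\le\delta$. There is a time $t_1=c\log(1/\delta)>T_0$ such that
$$
\sup_{t\le t_1}\|\bar u(t)-u(t,y)\|_s+\sup_{t\ge t_1}\|u(t,y)-U_{\vartheta(y)}\|_s\le C\delta^{c}.
$$

*Proof.* Grönwall's inequality gives $\|\bar u-u\|_s\le C\delta e^{C_1t}$. Take $t_1=\log(1/\delta)/(2C_1)$ and use (5.5). ∎

**Theorem 5.5 (Total error with exact integrals).** For all large $n$ and all $q$,
$$
\mathcal E_2(u-u_{n,q})\le Ce^{-cn}+C\sum_{i=1}^me^{-cq_i}.
$$

*Proof.* Apply Lemma 5.4 to $u_n$ with $\delta=Ce^{-cn}$, and then Lemma 5.2 and (5.4) from time $t_1$. This gives $\mathcal E_\infty(u-u_n)\le Ce^{-cn}$.

By Theorem 5.3, truncating the Chebyshev series of $u(t,\cdot)$ gives $p(t,\cdot)\in\mathcal P_q$ with $\mathcal E_\infty(u-p)\le C\sum_ie^{-cq_i}$. As in [5], (4.2) then yields, for any approximation $z$,
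$$
\mathcal E_2(u-I_qz)\le\mathcal E_\infty(u-z)+2\mathcal E_\infty(u-p)\le\mathcal E_\infty(u-z)+C\sum_ie^{-cq_i}.\tag{5.6}
$$
Take $z=u_n$. ∎

## 6. Error analysis for discrete schemes

All statements in this section concern rules far enough along the convergent sequence.

### 6.1. The drift caused by quadrature

**Lemma 6.1 (Drift).** There is a $Ce^{-c\lambda}$-perturbation $(E_\mu,\mathcal U,V)$ such that, for each $a\in(\sigma/2,\sigma)$ and all sufficiently large $\lambda$:

1. The function $V$ extends holomorphically to $|\operatorname{Im}\theta|<a$, with $|V|\le1$.
2. For real $\theta$ it holds that $|V(\theta)|\le Ce^{-a\lambda}$ and
$$
V(\theta)=\frac1\kappa\sum_{j\ne0}\mathrm ij\,c_j\hat\mu_je^{\mathrm ij\theta}+O(e^{-2a\lambda}).\tag{6.1}
$$
3. If (4.5) holds, then $V$ takes both signs on $\mathbb R$, and $\max_{\mathbb R}|V|\ge e^{-(\sigma+o(1))\lambda}$.

*Proof. Step 1: complex rotations of the rule.* Fix $b\in(a,\sigma)$. On a small ball around $U$ in $\mathbb A_b$, the map $z\mapsto f(z)\in\mathbb A_b$ is bounded and holomorphic. For real $\theta$ put $E^\theta(z)=S_{-\theta}E_\mu(S_\theta z)$. With $\psi^x(x')=w(x-x')f(z(x'))$, we have
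$$
E^\theta(z)(x)=\int\psi^x(x'-\theta)\,d(\mu-\bar\mu)(x')=\sum_{j\ne0}\widehat{\psi^x}_{-j}\,\hat\mu_je^{\mathrm ij\theta}.
$$
For $|\operatorname{Im}x|\le b$ it holds that $\|\psi^x\|_b\le\|w\|_{2b}\|f(z)\|_b$. The series therefore extends $E^\theta$ holomorphically to $|\operatorname{Im}\theta|<a$, with
$$
\|E^\theta(z)\|_b\le C\Delta_{b-|\operatorname{Im}\theta|}\le C\Delta_{b-a}\to0.
$$
The same bound holds for $DE^\theta$ on a smaller ball. The same computation in $\mathbb A_s$ gives $\|E_\mu\|_s\le C\Delta_s$ on $\mathcal O$.

*Step 2: Lyapunov–Schmidt reduction.* Let $Q=\mathrm{id}-e_0\ell_0$. The operator $L$ is invertible on $\ker\ell_0\subset\mathbb A_b$. For large $\lambda$, the map
$$
Z\mapsto-L^{-1}Q\big[\mathcal N(U+Z)-LZ+E^\theta(U+Z)\big]
$$
is a contraction of a fixed small ball in $\ker\ell_0$, uniformly for $|\operatorname{Im}\theta|<a$. Its fixed point $Z(\theta)$ is holomorphic, periodic, and real for real $\theta$. It satisfies $\|Z(\theta)\|_b\le C\Delta_{b-|\operatorname{Im}\theta|}$. By local uniqueness it does not depend on $a$ and $b$ once $\lambda$ is large. Set
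$$
V(\theta)=\ell_0\big((\mathcal N+E^\theta)(U+Z(\theta))\big),\qquad\mathcal U(\theta)=S_\theta(U+Z(\theta)).
$$
Then $(\mathcal N+E^\theta)(U+Z)=Ve_0$. Applying $S_\theta$ gives the identity in Definition 5.1 for real $\theta$, and hence for complex $\theta$. For $|\operatorname{Im}\theta|<2r_0$ we have $\|\mathcal U(\theta)-U_\theta\|_s\le\|Z(\theta)\|_b\le C\Delta_{\sigma/4}$. Moreover $|V(\theta)|\le C\Delta_{b-|\operatorname{Im}\theta|}$ in the whole strip. Lemma 4.1 now gives the size of the perturbation, part 1, and the first bound in part 2.

*Step 3: the leading term.* Let $\theta$ be real. Since $\ell_0L=0$, we have $V(\theta)=\ell_0(E^\theta(U))+O(\Delta_b^2)$. By (5.1),
$$
V_1(\theta):=\ell_0(E^\theta(U))=\frac1\kappa\int e_\theta f(U_\theta)\,d(\mu-\bar\mu)=\frac1\kappa\frac{d}{d\theta}\int\Phi(U_\theta)\,d\mu ,
$$
which is the series in (6.1). The function $V_1$ is real with mean zero. Therefore, for either sign,
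$$
\max(\pm V_1)\ge\frac12\int|V_1|\,d\bar\mu\ge\frac1{2\kappa}\max_{j\ge1}|c_j\hat\mu_j|.
$$
Under (4.5) this dominates the remainder in (6.1), because $2a>\sigma$. Part 3 follows. ∎

### 6.2. Bounds on the zeros of the drift

Assume (4.5). Then $V$ has finitely many real zeros per period. Call a zero a *sink* if $V$ changes sign there from positive to negative, and a *cut point* otherwise. Cut points exist because $V$ is periodic and takes both signs. The open intervals between consecutive cut points are the *cells*.

Two sinks cannot be consecutive zeros, so a cell contains at most one sink. If it contains one, we call that sink the *target* of the cell. Otherwise $V$ has constant sign on the cell, and the target is the right endpoint if $V>0$ and the left endpoint if $V<0$. In this case $V$ does not change sign at the target, since the target is not a sink, so the zero is at least double.

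**Lemma 6.2 (Few zeros and a long cell).** Under (4.5), $V$ has at most $C\lambda$ real zeros per period, and the largest cell length $\Lambda$ satisfies
$$
\Lambda\ge\frac{2\pi-o(1)}\lambda.
$$

*Proof.* Fix $a\in(\sigma/2,\sigma)$, and let $\theta_0\in\mathbb R$ maximise $|V|$ on $\mathbb R$. The map $\theta\mapsto\tanh(\pi(\theta-\theta_0)/4a)$ sends the strip $|\operatorname{Im}\theta|<a$ conformally onto the unit disc. Jensen's formula and Lemma 6.1 give
$$
\sum_{\theta_*}G(|\theta_*-\theta_0|)\le\log\frac1{|V(\theta_0)|}\le(\sigma+o(1))\lambda,\qquad G(x)=\log\coth\frac{\pi x}{4a},\tag{6.2}
$$
where the sum runs over the real zeros with multiplicity. Each zero within distance $\pi$ of $\theta_0$ contributes at least $G(\pi)$. This proves the first claim.

To each cell assign two zeros, counted with multiplicity: its right endpoint and its target. When the target is an endpoint, use the second unit of its multiplicity. No unit is assigned twice, because a cut point is the target of at most one cell.

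The interval $[\theta_0-x,\theta_0+x]$ contains at least $2x/\Lambda-2$ closed cells, hence at least $4(x-\Lambda)/\Lambda$ zeros. The sum in (6.2) is therefore at least
$$
\frac4\Lambda\int_\Lambda^\infty(x-\Lambda)|G'(x)|\,dx=\frac4\Lambda\int_\Lambda^\infty G(x)\,dx.
$$
From $\log\coth t=2\sum_{k\text{ odd}}e^{-2kt}/k$ we obtain $\int_0^\infty G=\pi a/2$.

It suffices to consider the rules with $\Lambda\le2\pi/\lambda$. For these $\Lambda\to0$, so
$$
\frac{2\pi a-o(1)}\Lambda\le(\sigma+o(1))\lambda.
$$
Thus $\liminf\lambda\Lambda\ge2\pi a/\sigma$, and we let $a\uparrow\sigma$. ∎

### 6.3. The long-time limit

Apply Lemma 5.4 to $\tilde u$, and then Lemma 5.2 from the time $t_1=O(\lambda)$. Put $\Theta^\pm=\theta\pm\beta$. There is $\delta_1=Ce^{-c\lambda}$ such that, for all $y\in\Gamma$,
$$
\begin{aligned}
&\|\tilde u-u\|_s\le\delta_1\quad(t\le t_1),\qquad |\Theta^\pm(t_1)-\vartheta(y)|\le\delta_1,\\
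&\|u-U_{\vartheta(y)}\|_s+\|\tilde u-U_{\theta(t)}\|_s+\beta(t)\le\delta_1\quad(t\ge t_1).
\end{aligned}\tag{6.3}
$$
The functions $V^\pm=V\pm\frac12|V|$ have the same sign as $V$. For large $\lambda$ we have $|V'|\le\gamma/2$, so they are Lipschitz with constant at most $\gamma$. Hence (5.3) gives
$$
\dot\Theta^+\le V^+(\theta)-\gamma\beta\le V^+(\Theta^+),\qquad\dot\Theta^-\ge V^-(\theta)+\gamma\beta\ge V^-(\Theta^-).\tag{6.4}
$$
These estimates do not use (4.5). They hold with the same constants for the rotated data $(S_\alpha v,S_\alpha g)$, $\alpha\in\mathbb R$, whose exact solution is $S_\alpha u$.

**Lemma 6.3 (Merging of cues).** Under (4.5), for each $y\in\Gamma$ the solution $\tilde u(t,y)$ converges to $\mathcal U(\theta_*)$ for some real zero $\theta_*$ of $V$. If $[\vartheta(y)-\delta_1,\vartheta(y)+\delta_1]$ lies in a cell, then $\theta_*$ is the target of that cell.

*Proof.* Suppose that $[\Theta^-,\Theta^+]$ lies in a cell at some time $t_2\ge t_1$. Let $\dot\xi^\pm=V^\pm(\xi^\pm)$ with $\xi^\pm(t_2)=\Theta^\pm(t_2)$. Both $\xi^\pm$ converge to the target. By (6.4) and comparison,
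$$
\xi^-\le\Theta^-\le\Theta^+\le\xi^+ .
$$
So $\theta$ converges to the target and $\beta\to0$. Taking $t_2=t_1$ proves the second claim.

Otherwise $[\Theta^-,\Theta^+]$ contains a cut point at all times. Then $|V(\theta)|\le\gamma\beta/2$, and (5.3) gives $\beta\to0$. The continuous function $\theta$ approaches the discrete periodic set of cut points, so it converges to one of them. ∎

Consequently $u_\mu(t,y)$ has a limit $u_\mu^\infty(y)$ as $t\to\infty$. This limit belongs to a set $\mathcal F\subset L^2(D)$ with at most $C\lambda$ elements, and $\mathcal F$ is the same for all rotations of the data. The nodal values are bounded, so the convergence also holds in mean square over $y$.

### 6.4. Lower bounds for the discrete scheme

**Theorem 6.4 (Order barrier).** Assume Hypotheses 3.1–3.3. Take a convergent sequence of rules satisfying (4.5), which is automatic if $U$ is non-resonant, and arbitrary continuous reconstructions. For all sufficiently large $\lambda$:

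1. If $\vartheta$ is not constant, then $\mathcal E_2(u-u_\mu)\ge c/\lambda$.
2. If $\vartheta(\Gamma)=D$, then $\mathcal E_\infty(u-u_\mu)\ge(\pi\|U'\|-o(1))/\lambda$.
3. For every $q$ there is a rotation of the data, with the rule kept fixed, for which the total error satisfies $\mathcal E_2(u-u_{\mu,q})\ge c/\lambda$.
4. Either $u_\mu^\infty$ is almost everywhere constant, or there is $c_\mu>0$, depending on the rule and on $R$, such that
$$
\mathcal E_2(u_\mu-u_{\mu,q})\ge c_\mu\big(1+\max_iq_i\big)^{-1/2}\qquad\text{for all }q.
$$

Parts 1–3 remain true with $N$ in place of $\lambda$.

*Proof. Part 1.* There are an index $i$ and a box $\Gamma'\subset\Gamma$ on which $|\partial_{y_i}\vartheta|\ge c$ and $\vartheta$ varies by less than $\pi$. By (3.1), for each $z\in\mathcal F$ the set $\{\theta\in D:\|U_\theta-z\|<r\}$ has diameter at most $Cr$. Hence
$$
\big|\{y\in\Gamma':\operatorname{dist}(U_{\vartheta(y)},\mathcal F)<r\}\big|\le C\lambda r.
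$$
With $r=c/\lambda$, we obtain $\|U_{\vartheta(y)}-u^\infty_\mu(y)\|\ge r$ on at least half of $\Gamma'$. Let $t\to\infty$ in the definition of $\mathcal E_2$.

*Part 2.* Put $d_0=\min(\Lambda,2\pi/\lambda)-3\delta_1$. By Lemma 6.2, $d_0=(2\pi-o(1))/\lambda$. Choose $y$ and $y'$ whose phases, modulo $2\pi$, differ by $d_0$ and lie in a longest cell, more than $\delta_1$ from its endpoints. By Lemma 6.3, $u^\infty_\mu(y)=u^\infty_\mu(y')$. The exact limits are at distance $(1+o(1))d_0\|U'\|$ from each other. One of the two limiting errors is at least half of this distance.

*Part 3.* Fix $j\ge1$ with $\hat U_j\ne0$, and put $\phi(y)=\hat U_je^{-\mathrm ij\vartheta(y)}$. After rotation by $\alpha$, the $j$th Fourier coefficient of the exact limit is $e^{-\mathrm ij\alpha}\phi$. That of $\lim_{t\to\infty}u_{\mu,q}$ is a polynomial $p_\alpha\in\mathcal P_q$. Its values at the nodes $y_k$ lie in a set $F\subset\mathbb C$, independent of $\alpha$, with $\#F\le C\lambda$.

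Let $\Pi$ be the orthogonal projection of $L^2_\rho(\Gamma)$ onto $\mathcal P_q$. By (4.2),
$$
\|e^{-\mathrm ij\alpha}\phi-p_\alpha\|_{L^2_\rho}^2\ge\|\phi-\Pi\phi\|^2_{L^2_\rho}+\sum_k\varpi_k\operatorname{dist}\big(e^{-\mathrm ij\alpha}\Pi\phi(y_k),F\big)^2.
$$
For $\zeta\neq0$, the discs of radius $|\zeta|/(2\#F)$ centred on $F$ cover at most half of the circle $\{e^{-\mathrm ij\alpha}\zeta\}$. So the average over $\alpha$ of $\operatorname{dist}(e^{-\mathrm ij\alpha}\zeta,F)^2$ is at least $c|\zeta|^2/\lambda^2$. Using (4.2) again, the average of the right-hand side above is at least
$$
c\lambda^{-2}\big(\|\phi-\Pi\phi\|^2_{L^2_\rho}+\|\Pi\phi\|^2_{L^2_\rho}\big)=c\lambda^{-2}|\hat U_j|^2.
$$
Some $\alpha$ attains at least the average.

*Part 4.* Choose a real bounded linear functional that is injective on $\mathcal F$, and apply it to $u^\infty_\mu$. This gives a function $\chi$ on $\Gamma$ with finitely many values, and $\mathcal E_2(u_\mu-u_{\mu,q})$ is at least a fixed multiple of $\operatorname{dist}_{L^2_\rho}(\chi,\mathcal P_q)$.

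If $\chi$ is not almost everywhere constant, then for some $i$ the same is true of its restrictions to a positive-measure set of lines in the $y_i$ direction. Apply Lemma A.1 on each of these lines and integrate.

The final sentence follows from part 1 of Lemma 4.1. ∎

**Corollary 6.5 (Rules of algebraic accuracy).** In Theorem 6.4, suppose that $|\int\psi\,d(\mu-\bar\mu)|\ge cN^{-p}$ for some fixed $p>0$ and some fixed real-analytic $\psi$ on $D$. Then the errors in parts 1–3, under their respective conditions, are at least $c/\log N$.

*Proof.* We have $\psi\in\mathbb A_b$ for some $0<b\le\sigma$. Hence $cN^{-p}\le C\Delta_b\le Ce^{-b\lambda/2}$, so $\lambda\le C\log N$. ∎

For example, take the composite trapezoidal rule with $k$ equal intervals on $[0,\pi]$ and $2k$ on $[\pi,2\pi]$. By the Euler–Maclaurin formula, the assumption of the corollary holds with $\psi=\sin x$ and $p=2$.

### 6.5. Sharpness of the barrier

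**Theorem 6.6 (The trapezoidal rule attains the bound).** Assume Hypotheses 3.1–3.3. Let $\mu$ be the $N$-point trapezoidal rule and let $R$ be trigonometric interpolation. For large $N$ and all $q$,
$$
\mathcal E_\infty(u-u_\mu)\le\frac{\pi\|U'\|}N+Ce^{-cN},\qquad
\mathcal E_2(u-u_{\mu,q})\le\frac{\pi\|U'\|}N+Ce^{-cN}+C\sum_ie^{-cq_i}.
$$
If $\vartheta(\Gamma)=D$, then
$$
\limsup_{N\to\infty}N\,\mathcal E_\infty(u-u_\mu)=\pi\|U'\|,
$$
and this is a limit when $U$ is non-resonant. If $U$ is non-resonant and $\vartheta$ is not constant, the lower bound in part 4 of Theorem 6.4 holds for all large $N$.

*Proof.* For $\theta\in(\pi/N)\mathbb Z$ the rule is symmetric about $\theta$, so $E^\theta$ commutes with the reflection $x\mapsto-x$. The contraction in Lemma 6.1 then preserves even functions, so $Z(\theta)$ is even. Since $\ell_0$ vanishes on even functions, $V(\theta)=0$.

By (6.4), $\Theta^+$ cannot cross such a point upwards and $\Theta^-$ cannot cross one downwards. With (6.3), this gives
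$$
|\theta(t)-\vartheta(y)|\le\pi/N+\delta_1\qquad(t\ge t_1).
$$
The first bound follows for $\tilde u$ from (3.1) and (6.3). Since $\tilde u$ is bounded in $\mathbb A_s$, it differs from its trigonometric interpolant $u_\mu$ by $O(e^{-cN})$. The second bound follows from (5.6).

Part 3 of Lemma 4.1 and part 2 of Theorem 6.4 give the asymptotics. Finally, if $\vartheta$ is not constant, the first bound prevents $u_\mu^\infty$ from being almost everywhere constant for large $N$. ∎

**Proposition 6.7 (Onset time).** Assume the hypotheses of Theorem 6.4 and $\vartheta(\Gamma)=D$. For fixed $p>0$, let $\mathcal D_p$ be the supremum of $\|u(t,y)-\tilde u(t,y)\|$ over $y\in\Gamma$ and $t\le\varepsilon^{-p}$. For large $\lambda$,
$$
\mathcal D_p\le C\varepsilon^{c}\quad\text{if }p<1,\qquad\qquad\mathcal D_p\ge\frac c{\log(1/\varepsilon)}\quad\text{if }p>1.
$$

*Proof.* Write $V_*=\max_{\mathbb R}|V|$. By (6.3) and (6.4), $|\theta(t)-\vartheta(y)|\le\delta_1+\frac32tV_*$. The first claim follows from Lemma 6.1 with $a>p\sigma$.

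For the second claim, the three-lines theorem gives $|V(\theta)|\le V_*^{1-|\operatorname{Im}\theta|/a}$. By part 3 of Lemma 6.1, this is at most $CV_*$ for $|\operatorname{Im}\theta|\le1/\lambda$. Hence $|V'|\le C\lambda V_*$ on $\mathbb R$.

Suppose $V(\theta_0)=V_*$; the negative case is symmetric. Then $V^-\ge V_*/4$ within distance $c/\lambda$ of $\theta_0$. Choose $y$ with $\vartheta(y)=\theta_0$ modulo $2\pi$. By (6.4), $\Theta^-$ reaches $\theta_0+c/\lambda$ by the time $t_1+C/V_*$, which is at most $\varepsilon^{-p}$ for large $\lambda$. Now use (3.1) and (6.3). ∎

## 7. Conclusions

For a stable bump with analytic transient random data, exponential convergence of the form (1.1) holds uniformly in time for the Fourier–Galerkin scheme with exact integrals, even though the dynamics is not contractive. For a non-resonant bump with random position, no convergent sequence of rules as in section 4.3 preserves this. The best time-uniform order is one, and when all positions occur the trapezoidal rule has the best constant in the maximal error. The spatial constant in (1.1) therefore cannot be made independent of $T$ for these discrete nonlinear schemes, although the exact problem has no bifurcation and no growing mode.

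The lower bounds concern the solution in mean square or pathwise. Averaged quantities may converge faster. Schemes that move their nodes or modify the kernel are not covered. For resonant bumps, the barrier is proved only for sequences satisfying (4.5), and we do not know whether order one can otherwise be exceeded.

## Appendix A. Further proofs

**Lemma A.1 (Polynomial approximation of a finitely valued function).** Let $\chi\colon[-1,1]\to\mathbb R$ be measurable, take finitely many values, and not be almost everywhere constant. Then
$$
\inf_{q\ge0}\,(q+1)^{1/2}\operatorname{dist}_{L^2}(\chi,\mathcal P_q)>0.
$$

*Proof.* Each distance is positive. So if the claim fails, there are $p\in\mathcal P_q$ with $\|\chi-p\|_{L^2}^2=o(1/q)$ along a sequence $q\to\infty$.

Let $B=\sup|\chi|$, and let $H$ be the maximum modulus of the trigonometric polynomial $p(\cos t)\sin t$. By Bernstein's inequality, its modulus is at least $H/2$ on an interval of length $1/(q+1)$. If $H>4B$, this gives $\|\chi-p\|_{L^2}^2\ge B^2/(2q+2)$. So $H\le4B$ for large $q$. Bernstein's inequality then gives $|p'|\le Cq$ on any fixed interval $[-b,b]$ with $b<1$.

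Choose $b$ so that $\chi$ takes two different values on subsets of $[-b,b]$ of positive measure. Choose $\chi_0$ strictly between these values and outside the range of $\chi$. For large $q$, the polynomial $p$ takes the value $\chi_0$ in $[-b,b]$. It therefore stays a fixed distance from the range of $\chi$ on an interval of length $c/q$, which is a contradiction. ∎

*Proof of Proposition 3.6.* Definition 3.5 and (3.2) apply to every nonconstant real even trigonometric polynomial, stationary or not. For $J\subset\{0,\dots,d\}$ with $0\in J$ and $\gcd J=1$, put $\mathbb T_J=\operatorname{span}\{\cos lx:l\in J\}$.

*Step 1: coefficients are almost never zero.* Let $\Psi\in\{f,\Phi\}$ and $j\ge1$. The map $U\mapsto\widehat{\Psi(U)}_j$ is real-analytic on $\mathbb T_J$. Take $U=a+bH$, with $H=\sum_{l\in J\setminus\{0\}}\cos lx$. The $p$th derivative with respect to $b$ at $b=0$ is $\Psi^{(p)}(a)\widehat{H^p}_j$.

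The second factor is positive for some $p$, because $\gcd J=1$. The first is nonzero for some $a$, because $\Psi$ is not a polynomial. So the map vanishes only on a null set.

*Step 2: the limit in (3.2) almost always exists.* Fix a nonconstant real polynomial $P$ of degree at most $d$, and put $U^\tau(x)=P(\cos x-\tau)$ for $\tau\in\mathbb R$. Let $r_l$ enumerate the solutions of $P(r)\in h+\mathrm i\pi(2\mathbb Z+1)$. None is real, and they occur in conjugate pairs.

The cosine maps the half-cylinder $\operatorname{Im}x>0$ conformally onto $\mathbb C\setminus[-1,1]$. The zeros of $1+e^{U^\tau-h}$ in this half-cylinder are therefore the points $\alpha_l(\tau)+\mathrm i\sigma_l(\tau)$ whose cosine is $\tau+r_l$. They are real-analytic in $\tau\in\mathbb R$. As $\tau\to+\infty$,
$$
\sigma_l(\tau)=\log2\tau+\frac{\operatorname{Re}r_l}\tau-\frac{2\operatorname{Re}(r_l^2)+1}{4\tau^2}+O(\tau^{-3}).
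$$
So $\sigma_l\equiv\sigma_k$ only if $r_k\in\{r_l,\bar r_l\}$. For all but countably many $\tau$, the lowest zeros thus form a single pair $\pm\alpha_l+\mathrm i\sigma$, of some multiplicity $p$. As in the error analysis of the trapezoidal rule [14], we shift the contour in the Fourier integral of $\Phi(U^\tau)'$ past these poles. This gives, for some $\sigma'>\sigma$,
$$
jc_j=-2p\,e^{-\sigma j}\cos(j\alpha_l)+O(e^{-\sigma'j}).
$$

By the Borel–Cantelli lemma, almost every $\alpha$ satisfies $|\cos j\alpha|\ge j^{-2}$ for all large $j$. Each $\alpha_l$ is analytic and nonconstant, since modulo $2\pi$ it tends to $0$ and $\pi$ as $\tau\to\pm\infty$. Preimages of null sets under $\alpha_l$ are therefore null. Hence $\lim|c_j|^{1/j}$ exists for almost every $\tau$.

The set of $P$ for which this limit fails to exist for $P(\cos x)$ is Borel, and $P\mapsto P(\cdot-\tau)$ preserves Lebesgue measure. By Fubini's theorem this set is null. Together with Step 1, almost every element of $\mathbb T_{\{0,\dots,d\}}$ is non-resonant.

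*Step 3: from profiles to kernels.* We may assume $\hat w_j\ne0$ for $0\le j\le d$. A stationary state satisfies $\hat U_j=\hat w_j\widehat{f(U)}_j$. If it is even with least period $2\pi$, then $J=\{j\ge0:\hat U_j\ne0\}$ has greatest common divisor $1$, and it contains $0$ because $f>0$. Moreover
$$
(\hat w_j)_{j\in J}=\big(\hat U_j/\widehat{f(U)}_j\big)_{j\in J}.
$$
The right-hand side is a smooth map from an open subset of $\mathbb T_J$ to $\mathbb R^J$, so it sends null sets to null sets.

If some $j\le d$ is missing from $J$, then $\widehat{f(U)}_j=0$, and $U$ lies in a null set by Step 1. If $J=\{0,\dots,d\}$ and $U$ is resonant, then $U$ lies in a null set by Step 2. There are finitely many sets $J$, so the exceptional kernels form a null set.

*Step 4: stable bumps.* Start from Example 3.4. As in the proof of Theorem 5.3, the even bump persists under small even changes of the kernel. Its first Fourier coefficient remains nonzero. The simple eigenvalue near $0$ remains at $0$ by translation invariance, and the rest of the spectrum remains in the open left half-plane. ∎
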